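# Sharp Conditioning Bounds for a Class of Matrix-Free Exact Augmented Lagrangian Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well conditioned an exact augmented Lagrangian function can be at a solution. We consider formulas in the primal variables, the multipliers, and auxiliary variables that vanish at KKT pairs. They use first order data and $q$ pairs of Jacobian–vector products. At nondegenerate KKT pairs they are smooth, stationary and equal to the objective, and their Hessian is positive definite only if the second order necessary condition holds. The function of Di Pillo, Liuzzi, Lucidi and Palagi for two-sided constraints is of this kind. For problems with $n$ variables, $m\ge Cq^2$ constraints and constraint condition number $\kappa\ge Cq$, we prove that every such formula in at most $2n-Cq^2$ variables has worst-case Hessian condition number at least $c(\kappa/q)^4$, after any fixed linear change of variables. Their function attains the exponent 4 once its multipliers are rescaled. We also construct a function in $2n+m$ variables that is exact under the usual regularity and coercivity assumptions and attains the exponent 2. No number of auxiliary variables gives a smaller exponent.

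**Keywords:** nonlinear programming, exact augmented Lagrangian function, two-sided constraints, condition number, lower bound

## 1. Introduction and assumptions

Consider the problem

$$\min\ f(x),\qquad l\le g(x)\le u, \tag{P}$$

with $x\in\mathbb R^n$, $g(x)\in\mathbb R^m$ and $l_i<u_i$ for all $i$. The data are of class $C^2$ on an open set $\mathcal S$ containing the feasible set $\mathcal F$. Let $L(x,\lambda)=f(x)+\lambda^\top g(x)$. A *KKT pair* is a pair $(\bar x,\bar\lambda)\in\mathcal F\times\mathbb R^m$ with $\nabla_xL(\bar x,\bar\lambda)=0$ in which $\bar\lambda_i>0$ only if $g_i(\bar x)=u_i$, and $\bar\lambda_i<0$ only if $g_i(\bar x)=l_i$. Write $A_0$ for the set of active indices and $A_+=\{i:\bar\lambda_i\ne0\}$. The pair is *regular* if $A_+=A_0$ and the active gradients are linearly independent.

Di Pillo, Liuzzi, Lucidi and Palagi [6] reduced Problem (P) to a differentiable unconstrained problem in $n+m$ variables, where splitting the constraints would give $n+2m$. Let $\Pi$ be the projection onto $[l,u]$, and for $\epsilon>0$ put

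$$p=\frac1{1+\|\lambda\|^2},\qquad \gamma=g-\Pi(g+\epsilon p\lambda),\qquad d_i=(g_i-u_i)(g_i-l_i),\qquad D=\operatorname{diag}(d),$$

$$M=\nabla g^\top\nabla g+D^2,\qquad \varphi=\nabla g^\top\nabla_xL+D^2\lambda .$$

Their function is

$$L_b=L_0+\|\varphi\|^2,\qquad\text{where}\quad L_0=f+\lambda^\top\gamma+\frac{\|\gamma\|^2}{2\epsilon p}. \tag{1}$$

It is evaluated with two Jacobian–vector products and no linear solve. For every $\epsilon$, it is stationary and equal to $f$ at KKT pairs, and it does not turn a constrained saddle point into a minimizer [6, Propositions 3.1, 4.1 and 5.3]. For small $\epsilon$, its generalized Hessian is positive definite under the strong second order sufficient condition [6, Proposition 5.4].

We ask how far the last statement can be made quantitative while the other properties are kept. Let the eigenvalues of $M(\bar x)$ lie in $[\kappa^{-2},1]$. When all constraints are active, $\kappa$ bounds the condition number of their Jacobian. The term $\|\varphi\|^2$ contributes $2M^2$ to the Hessian, which suggests a condition number of order $\kappa^4$. One might hope to reach $\kappa^2$, as for the normal equations, with a better formula or with the $m$ variables saved in [6].

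We show that neither is enough when $n$ is large compared with $m$. The table gives the optimal worst-case order in the class of smooth first order formulas defined in Section 2. The number $q\ge2$ of products is fixed, $m$ and $n$ are at least $m_0=800(q+1)^2$, and the multipliers may be rescaled.

| Number of variables | Saddle points to be rejected | Optimal order | Attained by |
|---|---|---|---|
| from $n+m$ to $2n-3m_0$ | all | $\kappa^4$ | $L_b$ |
| from $n+m$ to $2n-3m_0$ | those with $\Vert\nabla_x^2L\Vert\le\tau$, where $\tau\ge1$ | $\kappa^2\min\{\tau,\kappa^2\}$ | $L_b$, or $L_d$ in (5) |
| $2n+m$ | all | $\kappa^2$ | the new function $L_c$ in (6) |

Exact augmented Lagrangians originate with Di Pillo and Grippo [5]. Bertsekas [1, Section 4.3] studied both a term in $\nabla g^\top\nabla_xL$ and a term in $\nabla_xL$ alone. He showed that the latter needs a small weight if saddle points are to be rejected. The second row of the table shows that the cost of this small weight cannot be avoided. Terms of the first kind remain in use, from [7] to the extensions to semidefinite programs [10] and Hilbert spaces [8]. The second kind appears as a merit function in [13]. Fletcher's penalty function has explicit thresholds [9, 12], but requires a linear solve at each evaluation. These works analyze particular functions, and we know of no earlier conditioning bound for a whole class.

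For linear systems, order $\kappa$ products are necessary [4]. This is the counterpart of the exponent 2. The exponent 4 has a different cause, namely the need to distinguish minima from saddle points.

Our lower bound uses the resisting oracle idea [14], and symmetrization combined with Markov's inequality as in [15]. The auxiliary variable of $L_c$ is suggested by first order system least squares [3]. The exactness proof for $L_c$ follows the plan of [6, 7].

We use the assumptions of [6] in the following form, where $\rho=g-\Pi(g)$. We also suppose throughout that $f$ is bounded below on bounded subsets of $\mathcal S$, as is implicit in [6, Proposition 3.4].

**Assumption A1.** $\|g(x)\|\to\infty$ whenever $x\in\mathcal S$ converges to a boundary point of $\mathcal S$.

**Assumption A2.** Either (a) a feasible point is known and $f$ is coercive on $\mathcal S$, or (b) $\mathcal S$ is bounded and $\nabla g(x)\rho(x)\ne0$ on $\mathcal S\setminus\mathcal F$.

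**Assumption A3.** The active gradients are linearly independent at each feasible point.

We recall some facts from [6]. The equation $\gamma=0$ is equivalent to feasibility together with the sign conditions on $\lambda$. The function $L_0$ is $C^1$, satisfies $L_0\le f$ for $x\in\mathcal F$, and has

$$\nabla_xL_0=\nabla_xL+\frac{\nabla g\,\gamma}{\epsilon p},\qquad \nabla_\lambda L_0=\gamma+\frac{\|\gamma\|^2}{\epsilon}\lambda . \tag{2}$$

Under A3, $M$ is positive definite on $\mathcal F$. Wherever $M$ is invertible, $\varphi=M(\lambda-\lambda(x))$, where $\lambda(x)=-M^{-1}\nabla g^\top\nabla f$ is the two-sided form of the Glad–Polak multiplier function [11].

We write $Q[z]$ for a quadratic form and $Q[z,z']$ for its bilinear form. For positive definite $P$, $\operatorname{cond}_P(Q)$ is the ratio of the largest to the smallest value of $Q[z]/P[z]$. It is $+\infty$ if $Q$ is not positive definite. The letters $c,C$ denote positive constants that may change from line to line. In Sections 2–4 they are absolute.

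## 2. The class of augmented Lagrangian functions

This section defines the formulas covered by the lower bound and states the main results. In Sections 2–4 the bounds are normalized to $l_i=-2$, $u_i=0$.

**Definition 2.1.** A *formula with $q$ products* defines, for each Problem (P), a function $\Phi$ of $z=(x,\lambda,w)\in\mathcal S\times\mathbb R^m\times\mathbb R^k$ as follows. Starting from $\theta=(x,\lambda,w,f(x),\nabla f(x),g(x))$, it computes

$$y^j=\Big(\nabla g(x)\,a_j(\theta,y^1,\dots,y^{j-1}),\ \nabla g(x)^\top a_j'(\theta,y^1,\dots,y^{j-1})\Big),\qquad j=1,\dots,q, \tag{3}$$

and returns $\Phi(z)=F(\theta,y^1,\dots,y^q)$. The maps $a_j,a'_j,F$ are arbitrary but do not depend on $f$ and $g$.

Thus each "product" may include one multiplication by $\nabla g$ and one by its transpose. Penalty parameters are part of the formula, and may be tuned to the dimensions and to the numbers $\kappa,\tau$ below.

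The next assumptions refer to all regular KKT pairs of problems with $C^3$ data satisfying A1–A3. We put $\bar z=(\bar x,\bar\lambda,0)$ and let $\tau\in[1,\infty]$.

**Assumption B1.** The maps $a_j,a_j',F$ are $C^2$ near the arguments they receive at $\bar z$. Moreover $\Phi(\bar z)=f(\bar x)$ and $\nabla\Phi(\bar z)=0$.

**Assumption B2($\tau$).** If $\nabla^2\Phi(\bar z)$ is positive definite and $\|\nabla_x^2L(\bar x,\bar\lambda)\|\le\tau$, then $\nabla_x^2L(\bar x,\bar\lambda)$ is positive semidefinite on $\ker\nabla g_{A_0}(\bar x)^\top$.

### The test problems

Let $\mathcal T(\kappa)$ consist of the problems with $\mathcal S=\mathbb R^n$, $\nabla^2f=I$ and affine $g$ that satisfy A3 and have a regular KKT pair with

$$\|\bar\lambda\|\le1,\qquad \kappa^{-2}I\preceq M(\bar x)\preceq I .$$

For a positive definite matrix $P$ of order $n+m+k$, which represents a fixed change of variables, define

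$$\mathcal K=\sup_{\mathcal T(\kappa)}\ \operatorname{cond}_P\nabla^2\Phi(\bar z).$$

**Proposition 2.2.** *There are absolute constants $c,C>0$ with the following property. Let $q\ge1$, $\min\{m,n\}\ge m_0=800(q+1)^2$ and $\kappa\ge Cq$. Let $\Phi$ be a formula with $q$ products satisfying B1.*

(a) *For every $k$ and every $P$, we have $\mathcal K\ge c(\kappa/q)^2$.*

(b) *If B2($\infty$) holds and $m+k\le n-3m_0$, then $\mathcal K\ge c(\kappa/q)^4$ for every $P$.*

(c) *If B2($\tau$) holds, $m+k\le n-3m_0$, and the leading $n\times n$ block of $P$ is the identity, then*
$$\mathcal K\ge c\,(\kappa/q)^2\min\{\tau,(\kappa/q)^2\}.$$

The proof uses B1 and B2 only at pairs where no lower bound is active. It therefore also covers formulas for the split problem, with $w$ the multiplier of the lower bounds.

### Functions attaining the bounds

For $j\ge2$, define the polynomial $\pi_j$ of degree $j-2$ by

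$$t\,\pi_j(t)=1-\Big(\frac{\sin j\omega}{j\sin\omega}\Big)^2,\qquad t=\sin^2\omega .$$

Besides $L_b$, we consider

$$L_{b,j}=L_0+\|\pi_j(M)\varphi\|^2, \tag{4}$$

$$L_d=L_0+\frac1{2\tau}\big(\|\nabla_xL\|^2+\|D\lambda\|^2\big)\qquad(\tau<\infty), \tag{5}$$

$$L_c=L_0+\|\nabla_xL-w\|^2+\sum_{i=1}^m\frac{(\nabla g_i^\top w+d_i^2\lambda_i)^2}{\epsilon+d_i^2},\qquad w\in\mathbb R^n. \tag{6}$$

The function $L_{b,j}$ uses $2j-2$ products, and $L_{b,2}=L_b$. The functions $L_c$ and $L_d$ use one product. The latter is a two-sided form of the two-parameter function in [1].

**Proposition 2.3.** *For every $\epsilon>0$ these functions satisfy B1. The functions $L_{b,j}$ and $L_c$ satisfy B2($\infty$), and $L_d$ satisfies B2($\tau$). With a suitable $\epsilon$, common to all of $\mathcal T(\kappa)$, and $P=\operatorname{diag}(I_n,\epsilon I_m,I_k)$, we have*

$$\mathcal K\le\begin{cases}C(\kappa/j)^4&\text{for }L_{b,j},\quad 2\le j\le\sqrt\kappa,\\ C\tau\kappa^2&\text{for }L_d,\\ C\kappa^2&\text{for }L_c.\end{cases}$$

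Unused auxiliary variables can be added through their squared norm, so the two propositions give the table in Section 1. The choice $j=\lfloor q/2\rfloor+1$ shows that Proposition 2.2(b) is also sharp in $q$ for $2\le q\le\sqrt\kappa$.

We do not determine the optimal order when the number of variables lies strictly between $2n-3m_0$ and $2n+m$. Formulas using second derivatives, and changes of variables adapted to the individual problem, are outside the lower bound.

## 3. Preliminary properties of the Hessian

Here we build a family of test problems on which the Hessian of $\Phi$ is a polynomial of low degree. We assume the hypotheses of Proposition 2.2 and, without loss of generality, $\mathcal K<\infty$. Put

$$\sigma=1/\kappa,\qquad h=2q+2 .$$

Since $\kappa\ge Cq$, we may take $\sigma h$ smaller than any given absolute constant.

We may also assume $m=m_0$. Indeed, take $g_i\equiv-1$ for $i>m_0$ and count the corresponding multipliers among the components of $w$. This adds an identity block to $M$, and preserves B1, B2 and the number $m+k$.

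### A family with identical products

Let $A_*=(I_m\ \ 0)\in\mathbb R^{m\times n}$, $\bar\lambda=m^{-1/2}(1,\dots,1)^\top$ and

$$\bar\theta=(0,\bar\lambda,0,0,-A_*^\top\bar\lambda,0).$$

Run (3) at $\bar\theta$ with $\nabla g=A_*^\top$, and let $\bar a_j,\bar a_j'$ be the vectors that are multiplied. Define

$$\mathcal U=\{\bar\lambda,\ \bar a_j,\ A_*\bar a_j' : j\le q\}^\perp,\qquad \hat A=(I-\Pi_{\mathcal U})A_*,\qquad \mathcal V=\ker\hat A\cap\{\bar a'_j:j\le q\}^\perp,$$

where $\Pi_{\mathcal U}$ is the orthogonal projection onto $\mathcal U$. Then $r=\dim\mathcal U\ge m-2q-1\ge192h^2$. Also $\dim\mathcal V\ge r$, because $A_*^\top\mathcal U\subset\mathcal V$.

Choose an orthonormal basis $e_1,\dots,e_r$ of $\mathcal U$ for which all the numbers $P[(0,e_i,0)]$ are equal. To obtain it, pick a unit vector at which the restricted form equals its mean eigenvalue, and continue in the orthogonal complement.

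A *frame* is a tuple $B=(b_1,\dots,b_r)$ of mutually orthogonal vectors of $\mathcal V$ with $\|b_i\|\le1$. It is *admissible* if $\|b_i\|\ge\sigma$ for all $i$. Every frame can be written as $(s_1v_1,\dots,s_rv_r)$ with orthonormal $v_i\in\mathcal V$ and $s\in[-1,1]^r$. We associate with $B$ the matrix

$$A=A_B=\hat A+\sum_{i=1}^r e_ib_i^\top .$$

By construction,

$$A^\top\bar\lambda=A_*^\top\bar\lambda,\qquad A^\top\bar a_j=A_*^\top\bar a_j,\qquad A\bar a_j'=A_*\bar a_j', \tag{7}$$

and $AA^\top=I-\Pi_{\mathcal U}+\sum_i\|b_i\|^2e_ie_i^\top$. Hence, for admissible $B$, the data

$$f(x)=\tfrac12\|x\|^2-\bar\lambda^\top Ax,\qquad g(x)=Ax \tag{8}$$

define a problem of $\mathcal T(\kappa)$ with KKT pair $(0,\bar\lambda)$.

**Proposition 3.1.** *There are quadratic forms $W_B$ on $\mathbb R^n\times\mathbb R^m\times\mathbb R^k$, whose coefficients are polynomials in $B$ of degree at most $2q$, with the following property. Let $B$ be admissible, let $g(x)=Ax$, and let $f$ be $C^3$ with $f(0)=0$, $\nabla f(0)=-A^\top\bar\lambda$ and $\nabla^2f(0)=H$. Then*

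$$\nabla^2\Phi(\bar z)[(x,\lambda,w)]=x^\top Hx+2\lambda^\top Ax+W_B[(Hx+A^\top\lambda,\ Ax,\ w)]. \tag{9}$$

**Proof:** Write $\theta=(x,\lambda,w,\theta_0,\theta_1,\theta_2)$, and let $\Psi_B(\theta)$ be the output of the formula when the products are taken with $\nabla g=A^\top$. By (7) and induction on $j$, the maps $a_j,a_j',F$ receive the same arguments at $\bar\theta$ for every frame. So $\Psi_B$ is $C^2$ near $\bar\theta$, and the derivatives of those maps at these arguments do not depend on $B$.

By the chain rule and induction, the first and second $\theta$-derivatives of $y^j$ at $\bar\theta$ are polynomials in $B$ of degrees at most $j$ and $2j-1$. Thus $\nabla^2\Psi_B(\bar\theta)$ has degree at most $2q$. Let $W_B$ be its block in the variables $(\theta_1,\theta_2,w)$.

Now let $B$ be admissible, and consider the subspace

$$\mathcal Z=\{\theta:\ \theta_1+A^\top\lambda=0,\ \theta_2=0,\ w=0\}.$$

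Take $\theta\in\mathcal Z$ near $\bar\theta$ and any symmetric matrix $H'$. The data

$$f(x+\xi)=\theta_0+\theta_1^\top\xi+\tfrac12\xi^\top H'\xi+\|\xi\|^4,\qquad g(x+\xi)=A\xi \tag{10}$$

satisfy A1–A3 on $\mathbb R^n$ and have the regular KKT pair $(x,\lambda)$.

The value condition in B1 gives $\Psi_B=\theta_0$ on $\mathcal Z$ near $\bar\theta$. Therefore $\nabla_x\Psi_B=0$ and $\partial_{\theta_0}\Psi_B=1$ there. Stationarity then gives

$$\nabla_\lambda\Psi_B=0,\qquad\nabla_w\Psi_B=0,\qquad H'\nabla_{\theta_1}\Psi_B+A^\top(\nabla_{\theta_2}\Psi_B-\lambda)=0 .$$

Since $H'$ is arbitrary and $A^\top$ is injective, $\nabla_{\theta_1}\Psi_B=0$ and $\nabla_{\theta_2}\Psi_B=\lambda$.

Consequently the gradient of $\Delta=\Psi_B-\theta_0-\lambda^\top\theta_2$ vanishes on $\mathcal Z$ near $\bar\theta$, so $\nabla^2\Delta(\bar\theta)$ annihilates $\mathcal Z$. Subtracting an element of $\mathcal Z$ from an arbitrary direction $\theta$, we find

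$$\nabla^2\Delta(\bar\theta)[\theta]=W_B[(\theta_1+A^\top\lambda,\theta_2,w)].$$

Finally, $\Phi=L+\Delta\circ\theta$ and $\nabla\Delta(\bar\theta)=0$, which gives (9). □

For every frame, admissible or not, let $\mathcal H_B$ be the right-hand side of (9) with $H=I$. It has degree at most $h$ in $B$. For admissible $B$ it is the Hessian for problem (8), so $\operatorname{cond}_P\mathcal H_B\le\mathcal K$. We also put

$$R_B(v)=W_B[(v,0,0)].$$

This form is the weight that $\Phi$ gives to the residual $\nabla_xL$. The next proposition shows that B2 limits this weight in some tangent direction.

**Proposition 3.2.** *Suppose that B2($\tau$) holds and $m+k\le n-3m_0$. For each admissible $B$ there is a unit vector $v\in\mathcal V\cap\ker A$ with $R_B(v)\le1/\tau$.*

**Proof:** Since $\ker A\subset\ker\hat A$, the space $\mathcal V\cap\ker A$ has dimension at least $n-m-q>2m+k$. It therefore contains a unit vector $v$ such that

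$$W_B[(v,0,0),(A^\top\lambda,y,w)]=0\qquad\text{for all }\lambda,y\in\mathbb R^m,\ w\in\mathbb R^k. \tag{11}$$

Suppose that $R_B(v)>1/\tau$, and choose a finite $t\in[1,\tau]$ with $R_B(v)>1/t$. Decompose $x=x_1+\xi v+x_2$ orthogonally, with $x_1\in\operatorname{range}A^\top$. For $0<\delta\le1$ define

$$Hx=x_1-t\xi v+\delta x_2 .$$

Use $x_2'=\delta x_2$ as a variable in place of $x_2$. The form (9) is then $\|x_2'\|^2/\delta$ plus a form independent of $\delta$. By (11), its restriction to $x_2'=0$ is

$$\mathcal H_B[(x_1,\lambda,w)]+\xi^2\big(t^2R_B(v)-t\big),$$

which is positive definite. By taking a Schur complement, (9) is positive definite for small $\delta$.

However, $\|H\|\le\tau$, $Av=0$ and $v^\top Hv<0$. So problem (10) with $\theta=\bar\theta$ and $H'=H$ violates B2($\tau$). □

We also need a lemma on polynomials, proved in Appendix A.1. Here $\|Q\|$ is the maximum of $|Q|$ on the interval or cube in question.

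**Lemma 3.3.** *Let $Q$ be a real polynomial of total degree at most $h$.*

(a) *On $[-1,1]$, we have $|Q^{(i)}(t)|\le Ch^i\|Q\|$ for $|t|\le1/2$ and $i\le4$.*

(b) *On $[-1,1]^r$, if $\sigma h\le1/8$, there is a point $s$ with all $|s_i|\ge\sigma$ and $|Q(s)|\ge\|Q\|/2$.*

(c) *On $[-1,1]^r$, let $r\ge192h^2$, $t\in[-1,1]$ and $|Q(s)|\ge\|Q\|/2$. One can replace three or more coordinates of $s$ by $t$ so that $|Q|\ge\|Q\|/4$ at the new point.*

## 4. Lower bound analysis

This section proves Proposition 2.2. The idea is to take the tangent direction of Proposition 3.2 and turn it into a short constraint gradient, changing the Jacobian by only $O(\sigma)$. Averaging over opposite changes cancels the first order terms. The weight of this direction is then at most $1/\tau$ plus a term of order $\sigma^2$, and the curvature in the corresponding multiplier is smaller by another factor $\sigma^2$.

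**Proof of Proposition 2.2:** For any frame put

$$Y_i(B)=\mathcal H_B[(0,e_i,0)]=R_B(b_i).$$

By the choice of the basis $e_i$,

$$0<Y_i(B)\le\mathcal K\,Y_j(B)\qquad\text{for admissible }B\text{ and all }i,j. \tag{12}$$

Taking maxima over all frames, define

$$\Lambda=\max_{B,\,i}|Y_i(B)|,\qquad \Lambda'=\max_{B,\,\|x\|=1}|\mathcal H_B[(x,0,0)]| .$$

Write a frame attaining $\Lambda$ as $(s_1v_1,\dots,s_rv_r)$, and regard the maximizing $Y_i$ as a polynomial in $s$. Apply Lemma 3.3(b), and then Lemma 3.3(c) with $t=\sigma$. At least two of the replaced coordinates differ from the maximizing index. After renumbering, we obtain an admissible frame

$$B^*=(\sigma v_1,\sigma v_2,b_3,\dots,b_r)\qquad\text{with}\quad Y_r(B^*)\ge\Lambda/4. \tag{13}$$

*Point (a).* Replace the first vector of $B^*$ by $tv_1$. Then $Y_1$ is a polynomial in $t$, bounded by $\Lambda$ on $[-1,1]$, with a double zero at $0$. Lemma 3.3(a) gives $Y_1(B^*)\le C\sigma^2h^2\Lambda$. By (12) and (13), $\mathcal K\ge c(\sigma h)^{-2}$.

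*Points (b) and (c).* Let $v$ be given by Proposition 3.2 for $B^*$. It is orthogonal to all the $v_i$. We first show that

$$|R_{(s_1v_1,\dots,s_rv_r)}(v)|\le Ch^2\Lambda\qquad\text{for all }s\in[-1,1]^r. \tag{14}$$

Call this polynomial $Q(s)$. By Lemma 3.3(c) with $t=0$, there is a point $s$ with some $s_i=0$ and $|Q(s)|\ge\|Q\|/4$. Replace the zero vector in position $i$ by $tv$. This gives a frame for $|t|\le1$, along which $Y_i=t^2Q(s)+O(t^3)$. Lemma 3.3(a) gives $|Q(s)|\le Ch^2\Lambda$, which proves (14).

Next consider the frames

$$\big((\sigma-t/2)v_1,\ (\sigma+t/2)v_2,\ b_3,\dots,b_r\big),\qquad|t|\le1. \tag{15}$$

By (14) and Lemma 3.3(a), the mean of $R_B(v)$ at $t=\pm2\sigma$ exceeds its value at $t=0$ by at most $C\sigma^2h^4\Lambda$. Exchanging the indices 1 and 2 if necessary, we conclude that the frames

$$B_t=(tv,\ 2\sigma v_2,\ b_3,\dots,b_r),\qquad|t|\le1,$$

satisfy

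$$R_0:=R_{B_0}(v)\le1/\tau+C\sigma^2h^4\Lambda. \tag{16}$$

The frames $B_{\pm\sigma}$ are admissible. They are reached from $B^*$ by moving a parameter distance $2\sigma$ along (15) and then $\sigma$ along $B_t$. Lemma 3.3(a) therefore gives

$$Y_r(B_{\pm\sigma})\ge\Lambda/4-C\sigma h\Lambda\ge\Lambda/8 .$$

Let $X(t),Z(t),Y(t)$ be the entries of the matrix of $\mathcal H_{B_t}$ on the two vectors $(v,0,0)$ and $(0,e_1,0)$, with $Z$ off the diagonal and $Y(t)=Y_1(B_t)$. Since $Av=te_1$ and $A^\top e_1=tv$, formula (9) gives

$$X(0)=1+R_0,\qquad Z(t)=(1+R_0)t+O(t^2),\qquad Y(t)=R_0t^2+O(t^3).$$

On $[-1,1]$ we have $|X|\le\Lambda'$, $|Y|\le\Lambda$ and $|Z|\le2\sqrt{\Lambda\Lambda'}$. For the last bound, Cauchy–Schwarz gives $|\mathcal H_B[(v,0,0),(0,e_1,0)]|\le\sqrt{\Lambda\Lambda'}$ on admissible frames. Lemma 3.3(b) extends this to all frames at the cost of a factor 2.

Define the averages

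$$\bar X=\frac{X(\sigma)+X(-\sigma)}2,\qquad \bar Z=\frac{Z(\sigma)-Z(-\sigma)}{2\sigma},\qquad \bar Y=\frac{Y(\sigma)+Y(-\sigma)}{2\sigma^2}.$$

Put $E=C_1\sigma^2h^4\Lambda$ and $E'=C_1\sigma^2h^2\Lambda'$, with $C_1$ a large absolute constant. Taylor's formula, Lemma 3.3(a) and (16) give

$$\bar X\le1+R_0+E',\qquad \bar Z\ge1+R_0-\sqrt{EE'},\qquad|\bar Y-R_0|\le E,\qquad R_0\le1/\tau+E. \tag{17}$$

In particular $\bar Y\le1/\tau+2E$. We distinguish two cases.

(i) *Suppose $\bar Y\le4E$.* By (12), $\bar Y\ge\Lambda/(8\mathcal K\sigma^2)$. Hence

$$\mathcal K\ge\frac1{32C_1(\sigma h)^4}.$$

This case always occurs when $\tau=\infty$, which proves (b).

(ii) *Suppose $\bar Y>4E$.* Then $\tau$ is finite, and (17) gives

$$E<\frac1{2\tau},\qquad \bar Y<\frac2\tau,\qquad 0<R_0<2 .$$

The matrix with entries $\bar X,\bar Z,\bar Y$ is the mean of the matrices of $\mathcal H_{B_{\pm\sigma}}$ on the vectors $(v,0,0)$ and $\pm(0,e_1,0)/\sigma$. It is thus positive definite, so

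$$1\le\sqrt{\bar X\bar Y}+\sqrt{EE'}\le\Big(\sqrt2+\frac1{\sqrt2}\Big)\sqrt{\frac{3+E'}{\tau}} .$$

That is, $3+E'\ge2\tau/9$. If $\tau\le27$, then (c) follows from (a). Otherwise $E'\ge\tau/9$, and so $\Lambda'\ge c\tau(\sigma h)^{-2}$.

By Lemma 3.3(b), some admissible $B$ and unit vector $x$ have $\mathcal H_B[(x,0,0)]\ge\Lambda'/2$. For the same $B$, Proposition 3.2 provides a unit vector $v'$ with

$$\mathcal H_B[(v',0,0)]=1+R_B(v')\le2 .$$

The leading block of $P$ is the identity, so $\mathcal K\ge\Lambda'/4\ge c\tau(\sigma h)^{-2}$. Together with case (i), this proves (c). □

## 5. Second order analysis

We now prove Proposition 2.3. The estimates hold for arbitrary bounds $l<u$ and nonlinear $C^3$ data, and do not require strict complementarity. Write each of the functions (4)–(6) as $L_0+\eta$. We begin with the effect of the variable $w$.

**Lemma 5.1.** *For $L_c$, the term $\eta$ is strictly convex in $w$. With $\mu=(\epsilon I+M)^{-1}\varphi$, its minimizer is $w=\nabla_xL-\nabla g\,\mu$. At this point $\nabla g^\top w+D^2\lambda=(\epsilon I+D^2)\mu$, and*

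$$\min_w\eta=\|\nabla g\,\mu\|^2+\|D\mu\|^2+\epsilon\|\mu\|^2=\varphi^\top(\epsilon I+M)^{-1}\varphi. \tag{18}$$

**Proof:** In terms of $e=\nabla_xL-w$,

$$\eta=\|e\|^2+(\varphi-\nabla g^\top e)^\top(\epsilon I+D^2)^{-1}(\varphi-\nabla g^\top e).$$

At $e=\nabla g\,\mu$ we have $\varphi-\nabla g^\top e=(\epsilon I+D^2)\mu$, so the gradient in $e$ vanishes. Substitution gives (18). □

Thus minimization in $w$ supplies the weight $(\epsilon I+M)^{-1}$, although (6) involves no linear solve.

Fix a KKT pair at which $M$ is positive definite, and put $H=\nabla_x^2L(\bar x,\bar\lambda)$. In the rest of this section, the data and $p$ are evaluated at this pair, and $z=(x,\lambda,w)$ denotes a direction.

In all cases $\eta$ is a sum of squares of $C^2$ functions vanishing at $\bar z$. Let $\eta''$ be its Hessian there. The derivative of $\varphi$ in the direction $z$ is $M\zeta$, where

$$\zeta=\lambda+M^{-1}\nabla g^\top Hx .$$

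Near $\bar z$, the gradient of $L_0+\eta$ is a continuous selection of the gradients of finitely many $C^2$ pieces. These correspond to the sets $J$ with $A_+\subset J\subset A_0$, and their Hessians at $\bar z$ are

$$x^\top Hx+2\lambda_J^\top\nabla g_J^\top x+\frac{\|\nabla g_J^\top x\|^2}{\epsilon p}-\epsilon p\|\lambda_N\|^2+\eta''[z], \tag{19}$$

where $N$ is the complement of $J$. Every element of Clarke's generalized Hessian at $\bar z$ is a convex combination of these forms [16, Proposition 4.3.1]. At a regular pair there is only one piece, and the formula is smooth. Together with (2), this verifies B1.

**Proposition 5.2.** *For every $\epsilon>0$, the functions $L_{b,j}$ and $L_c$ satisfy B2($\infty$), and $L_d$ satisfies B2($\tau$).*

**Proof:** For $L_{b,j}$ and $L_c$, take $x\in\ker\nabla g_{A_0}^\top$ and choose $\lambda$ so that $\zeta=0$. For $L_c$ take also $w=Hx+\nabla g\lambda$. Then $\eta''[z]=0$, so (19) is at most $x^\top Hx$. This gives B2($\infty$).

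For $L_d$, suppose that $\|H\|\le\tau$ and that the restriction of $H$ to $\ker\nabla g_{A_0}^\top$ has a unit eigenvector $x$ with eigenvalue $-t<0$. Choose $\lambda$, supported on $A_0$, with $Hx+\nabla g\lambda=-tx$. The derivative of $D\lambda$ in this direction is zero. Hence (19) equals $-t+t^2/\tau\le0$, and the Hessian is not positive definite. □

**Proposition 5.3.** *Suppose that $M\succeq\kappa^{-2}I$ with $\kappa\ge1$, and that $x^\top Hx\ge\nu\|x\|^2$ on $\ker\nabla g_{A_+}^\top$ with $\nu>0$. For $L_{b,j}$, suppose also that $M\preceq I$ and $2\le j\le\sqrt\kappa$. Put*

$$\beta=(j/\kappa)^4\ \text{ for }L_{b,j},\qquad\beta=1/(\tau\kappa^2)\ \text{ for }L_d,\qquad\beta=\kappa^{-2}\ \text{ for }L_c .$$

*There are $\epsilon_0,c,C>0$, depending only on $\nu$ and on upper bounds for $\|H\|$, $\|M\|$, $\|\bar\lambda\|$ and $\|u-l\|$, such that for $\epsilon\le\epsilon_0\beta$ every generalized Hessian $\mathcal H$ at $\bar z$ satisfies*

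$$c\big(\|x\|^2+\beta\|\lambda\|^2+\|w\|^2\big)\le\mathcal H[z]\le\frac C\epsilon\big(\|x\|^2+\epsilon\|\lambda\|^2+\|w\|^2\big). \tag{20}$$

**Proof:** We take $\epsilon_0\le1$, so that $\epsilon\le\beta\le\kappa^{-2}$. We use repeatedly that $\|M^{-1/2}\nabla g^\top\|\le1$. We first check that $\eta''$ obeys the upper bound in (20), and that

$$\eta''[z]\ge c\beta\|\zeta\|^2,\qquad\|w\|^2\le C\big(\eta''[z]+\|x\|^2\big). \tag{21}$$

The second inequality concerns only $L_c$.

For $L_{b,j}$ we have $\eta''[z]=2\|\pi_j(M)M\zeta\|^2$. Appendix A.2 shows that

$$c\min\{1,j^2t\}\le t\pi_j(t)\le\min\{1,2j^2t\},\qquad0\le t\le1. \tag{22}$$

This gives (21). It also gives $\|\pi_j(M)M\|\le1$ and $\|\pi_j(M)\nabla g^\top\|^2\le2j^2\le2/\epsilon$, which yield the upper bound.

For $L_d$ the upper bound is immediate. Let $K$ be the matrix obtained by stacking $\nabla g$ and $D$. Then $M=K^\top K$, and $\varphi$ is $K^\top$ applied to the stacked residuals in (5). Thus $\eta\ge\varphi^\top M^{-1}\varphi/(2\tau)$ near $\bar z$, and $\eta''[z]\ge\zeta^\top M\zeta/\tau$.

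For $L_c$ the upper bound follows from

$$\frac{(\nabla g_i^\top w+d_i^2\lambda_i)^2}{\epsilon+d_i^2}\le\frac{2(\nabla g_i^\top w)^2}{\epsilon}+2d_i^2\lambda_i^2 .$$

Since $\epsilon I\preceq M$, (18) gives $\eta''[z]\ge\zeta^\top M\zeta$, which is at least both $\beta\|\zeta\|^2$ and $\|\nabla g\,\zeta\|^2$. Moreover,

$$\eta''[z]\ge2\|Hx+\nabla g\lambda-w\|^2,\qquad \|\nabla g\lambda\|\le\|\nabla g\,\zeta\|+\|Hx\| .$$

These inequalities give (21).

It now suffices to prove (20) for each form (19), and the upper bound is clear. Put $t=\|\nabla g_J^\top x\|$. Since $\nabla g_J^\top\nabla g_J=M_{JJ}$, the distance from $x$ to $\ker\nabla g_J^\top$ is at most $\kappa t$. Hence

$$x^\top Hx\ge\tfrac\nu2\|x\|^2-Ct^2/\beta .$$

The definition of $\zeta$ gives $\beta\|\lambda\|^2\le2\beta\|\zeta\|^2+2\|Hx\|^2$. By (21), there is $c_1>0$ with

$$\tfrac\nu2\|x\|^2+\eta''[z]\ge3c_1\big(\|x\|^2+\beta\|\lambda\|^2+\|w\|^2\big).$$

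Finally, $2\lambda_J^\top\nabla g_J^\top x\ge-c_1\beta\|\lambda\|^2-t^2/(c_1\beta)$, and $p\le1$. The lower bound follows if $\epsilon_0\le c_1$ and $1/\epsilon_0\ge C+1/c_1$. □

**Proof of Proposition 2.3:** Assumptions B1 and B2 were verified above. On $\mathcal T(\kappa)$ the constants of Proposition 5.3 are absolute. With $\epsilon=\epsilon_0\beta$, (20) gives $\mathcal K\le C/\beta$. □

## 6. Optimality results

It remains to show that $L_c$ is exact. We assume A1–A3, with $C^2$ data and arbitrary bounds $l<u$. Constants may now depend on the problem and the initial point, but not on $\epsilon$. No global statement is made for $L_d$ or for $L_{b,j}$ with $j>2$, which serve only to show that Proposition 2.2 is sharp.

Fix $(x^\circ,\lambda^\circ)\in\mathcal S\times\mathbb R^m$, with $x^\circ$ feasible in case A2(a), and put

$$\Omega(\epsilon)=\{z\in\mathcal S\times\mathbb R^m\times\mathbb R^n:\ L_c(z)\le L_c(x^\circ,\lambda^\circ,0)\}.$$

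**Proposition 6.1.** *The sets $\Omega(\epsilon)$, $0<\epsilon\le1$, are compact, and their $x$-components lie in one compact subset of $\mathcal S$. In case A2(a), $\|\gamma\|^2\le C\epsilon$ on $\Omega(\epsilon)$.*

**Proof:** Completing a square, and using that $\Pi$ is nonexpansive, we get

$$L_c\ge f-\frac\epsilon2+\frac{\|\gamma\|^2+(\|\lambda\|\|\gamma\|-\epsilon)^2}{2\epsilon}+\eta,\qquad\|\gamma-\rho\|\le\epsilon p\|\lambda\|\le\frac\epsilon2 . \tag{23}$$

Also,

$$\eta(x,\lambda,0)\le\|\nabla_xL\|^2+\|D\lambda\|^2. \tag{24}$$

Thus $L_c(x^\circ,\lambda^\circ,0)$ is at most $C$ in case (a), and at most $C/\epsilon$ in case (b).

In both cases $x$ is uniformly bounded on $\Omega(\epsilon)$, by coercivity or by boundedness of $\mathcal S$. So $f$ is uniformly bounded below there. By (23), $\|\gamma\|^2\le C\epsilon$ in case (a) and $\|\gamma\|^2\le C$ in case (b). Therefore $g(x)$ is uniformly bounded, and A1 confines $x$ to a compact subset of $\mathcal S$.

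Now fix $\epsilon$. By (23), $\|\lambda\|\|\gamma\|$ and $\eta$ are bounded on $\Omega(\epsilon)$. Suppose that $\|\lambda\|\to\infty$ and $x\to\tilde x$ along a sequence in this set. Then $\gamma\to0$ and $p\lambda\to0$, so $\tilde x$ is feasible. Hence $M(\tilde x)$ is positive definite and $\|\varphi\|\to\infty$, which contradicts (18).

So $\lambda$ is bounded, and then so is $w$, because $\|\nabla_xL-w\|^2\le\eta$. Closedness follows from continuity. □

By (2), every KKT pair gives a stationary point $\bar z$ of $L_c$ with value $f(\bar x)$. The converse is proved in Appendix A.3.

**Proposition 6.2.** *There is $\bar\epsilon\in(0,1]$ such that, for $\epsilon\le\bar\epsilon$, every stationary point of $L_c$ in $\Omega(\epsilon)$ has the form $(\bar x,\bar\lambda,0)$ with $(\bar x,\bar\lambda)$ a KKT pair.*

We can now compare the minimizers of the two problems.

**Proposition 6.3.**

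(a) *For every $\epsilon>0$, if $(\bar x,\bar\lambda)$ is a KKT pair and $\bar z$ is a local minimizer of $L_c$, then $\bar x$ is a local solution of (P).*

(b) *If $\bar x$ is a local solution with multiplier $\bar\lambda$, then $\bar z$ is a local minimizer of $L_c$ for all small $\epsilon$. The threshold is uniform for $\bar x$ in a compact subset of $\mathcal F$.*

(c) *For $\epsilon\le\bar\epsilon$, the global minimizers of $L_c$ are exactly the points $\bar z$ given by global solutions of (P) and their multipliers.*

**Proof:** Point (a). For feasible $x$, the point $z(x)=(x,\lambda(x),\nabla_xL(x,\lambda(x)))$ has $\eta=0$. Hence

$$L_c(z(x))\le f(x). \tag{25}$$

The map $z(x)$ is continuous, $z(\bar x)=\bar z$ and $L_c(\bar z)=f(\bar x)$. This proves (a).

Point (b). For $(x,\lambda)$ near $(\bar x,\bar\lambda)$ the vector $\gamma$ is small. Put $x'=x-\nabla gM^{-1}\gamma$. Then

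$$f(x')=f(x)+\lambda(x)^\top\gamma+O(\|\gamma\|^2),\qquad g(x')=(g-\gamma)+D^2M^{-1}\gamma+O(\|\gamma\|^2).$$

The vector $g-\gamma$ lies in $[l,u]$. Let $\delta_i$ be the distance from its $i$-th component to $\{l_i,u_i\}$. We have $d_i^2\le C(\delta_i+\|\gamma\|)$, so for small $\gamma$

$$|(D^2M^{-1}\gamma)_i|\le\delta_i+C\|\gamma\|^2 .$$

Thus $\|\rho(x')\|\le C\|\gamma\|^2$. By A3 and the inverse function theorem, there is a feasible point within $C\|\gamma\|^2$ of $x'$. Local optimality of $\bar x$ then gives

$$f(x)+\lambda(x)^\top\gamma\ge f(\bar x)-C\|\gamma\|^2 .$$

Using (18), we obtain for $\epsilon\le1$

$$L_c-f(\bar x)\ge\Big(\frac1{2\epsilon}-C\Big)\|\gamma\|^2-\|\lambda-\lambda(x)\|\,\|\gamma\|+c\|\lambda-\lambda(x)\|^2 .$$

The right-hand side is nonnegative for small $\epsilon$. The constants depend only on local bounds for the data, their derivatives and $M^{-1}$, so they are uniform on compact subsets of $\mathcal F$.

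Point (c). By Propositions 6.1 and 6.2, $L_c$ attains its minimum, and every minimizer is a point $\bar z$ given by a KKT pair. By (25), its value $f(\bar x)$ is the optimal value of (P). Conversely, each global solution has a multiplier by A3, and $L_c$ takes this value at the corresponding $\bar z$. □

## A. Appendix

### A.1. Proof of Lemma 3.3

We use two classical inequalities for a polynomial of degree at most $h$ [2, Chapter 5]. Bernstein's inequality on $[-1,1]$ is $|Q'(t)|\le h\|Q\|/\sqrt{1-t^2}$. Markov's inequality on $[0,1]$ is $|Q'(t)|\le2h^2\|Q\|$.

Point (a). Apply Bernstein's inequality to $Q^{(i)}$ on $[-1+i/8,\,1-i/8]$, successively for $i=0,1,2,3$.

Point (b). Let $s$ maximize $|Q|$. Put $\xi_i=0$ if $|s_i|\ge\sigma$. Otherwise choose $|\xi_i|\le\sigma$ with $|s_i+\xi_i|=\sigma$. The segment $s+t\xi/(2\sigma)$, $|t|\le1$, lies in the cube. Bernstein's inequality along it gives

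$$|Q(s+\xi)-Q(s)|\le4\sigma h\|Q\|\le\|Q\|/2 .$$

Point (c). Normalize so that $\|Q\|=1$ and $Q(s)\ge1/2$. Replace each coordinate of $s$ by $t$, independently with probability $\alpha$. The expected value of $Q$ is a polynomial in $\alpha$ of degree at most $h$, bounded by 1 in absolute value on $[0,1]$. By Markov's inequality it is at least $3/8$ at $\alpha=1/(16h^2)$.

Split the coordinates into three groups of size at least $64h^2$. The probability that some group has no replacement is at most $3e^{-4}<1/8$. If every outcome with three or more replacements had $Q<1/4$, the expected value would be less than $3/8$. □

### A.2. Proof of (22)

Let $t=\sin^2\omega$ with $0\le\omega\le\pi/2$. Fejér's identity gives

$$t\pi_j(t)=\frac4{j^2}\sum_{a=1}^{j-1}(j-a)\sin^2a\omega .$$

This shows that $\pi_j$ is a polynomial of degree $j-2$. The bound $t\pi_j(t)\le1$ follows from the definition, and $t\pi_j(t)\le2j^2t$ follows from $|\sin a\omega|\le a\sin\omega$.

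If $j\sin\omega\ge2$, the definition gives $t\pi_j(t)\ge3/4$. Otherwise $\omega<\pi/j$, so $\sin a\omega\ge(2a/\pi)\sin\omega$ for $1\le a\le j/2$. These terms of the sum contribute at least $cj^2t$. □

### A.3. Proof of Proposition 6.2

Let $z\in\Omega(\epsilon)$ be stationary, with $\epsilon\le1$. Put $\ell=1+\|\lambda\|$, so that $p\ell^2\le2$. The component $w$ is the minimizer described in Lemma 5.1. By (18), (24) and Proposition 6.1,

$$\|w\|+\|D\mu\|+\sqrt\epsilon\,\|\mu\|\le C\ell .$$

Differentiating (6) at this point gives $\nabla_\lambda\eta=2M\mu$ and

$$\nabla_x\eta=2\nabla_x^2L\,\nabla g\,\mu+2\sum_i\mu_i\nabla^2g_i\,w+2\sum_i\mu_id_i(2\lambda_i-\mu_i)\nabla d_i .$$

In particular $\|\nabla_x\eta\|\le C\ell\|\mu\|$. By (2), stationarity in $x$ and $\lambda$ reads

$$\nabla g\,\gamma=-\epsilon p(\nabla_xL+\nabla_x\eta), \tag{26}$$

$$2M\mu=-\gamma-\|\gamma\|^2\lambda/\epsilon. \tag{27}$$

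Suppose the proposition fails along a sequence with $\epsilon\to0$. By Proposition 6.1 we may assume that $x\to\tilde x\in\mathcal S$, and then $\gamma\to\rho(\tilde x)$ by (23).

In case A2(a), Proposition 6.1 gives $\rho(\tilde x)=0$. In case A2(b), (26) gives $\|\nabla g\,\gamma\|\le C\sqrt\epsilon$. Hence $\nabla g(\tilde x)\rho(\tilde x)=0$, and again $\rho(\tilde x)=0$. Thus $\gamma\to0$, and $M^{-1}$ is eventually bounded. From (27) and $\varphi=(\epsilon I+M)\mu$,

$$\|\mu\|+\|\varphi\|\le C\|\gamma\|\,(1+\ell\|\gamma\|/\epsilon). \tag{28}$$

Multiplying (26) by $\nabla g^\top$ and using $\nabla g^\top\nabla_xL=\varphi-D^2\lambda$, we get

$$M\gamma=D^2(\gamma+\epsilon p\lambda)-\epsilon p\,(\varphi+\nabla g^\top\nabla_x\eta).$$

If $\gamma_i+\epsilon p\lambda_i\ne0$, then $\gamma_i$ equals $g_i-u_i$ or $g_i-l_i$, so $d_i^2\le C\gamma_i^2$. The first term on the right therefore has norm at most $C\|\gamma\|^2$. By (28), the second has norm at most $C(\epsilon+\|\gamma\|)\|\gamma\|$. Hence

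$$\|\gamma\|\le C(\epsilon+\|\gamma\|)\|\gamma\|,$$

and eventually $\gamma=0$. Then $\mu=0$ by (28), $\nabla_xL=0$ by (26), and $w=0$ by Lemma 5.1. So $z$ comes from a KKT pair, a contradiction. □
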